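# A Short Proof of the Oblique Norm Characterization of Properly Nondominated Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schandl, Klamroth and Wiecek showed that, with the utopia point as the origin, the properly nondominated points of a multiple criteria program are exactly the minimizers of oblique norms, and that each of them is the unique minimizer of some such norm. We derive this theorem directly from the definitions, for any set of criterion vectors in the nonnegative orthant. One direction takes a single application of the triangle inequality and gives an explicit trade-off bound. The other is a direct check on a known norm of Tchebycheff type. No cones, facets or limit arguments are needed.

**Key Words.** Multiple Criteria Programming, Oblique Norms, Strictly Monotone Norms, Proper Efficiency, Trade-off Bounds.

## 1 Introduction

Norms give a natural way of turning several criteria into one: among all attainable outcomes, one selects an outcome nearest to a utopia point. Gearhart (1979) analyzed this approach for a family containing the $l_p$ norms, and Steuer and Choo (1983) based an interactive method on weighted Tchebycheff norms. Choo and Atkins (1983) used an extended Tchebycheff norm to characterize, without convexity, the points that are properly nondominated in the sense of Geoffrion (1968). The modified Tchebycheff norm of Kaliszewski (1987) serves the same purpose.

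Schandl, Klamroth and Wiecek (2002) passed from such parametric families to a geometrically defined class of polyhedral norms, which they called oblique. Their main theorem has two parts. Every minimizer of an oblique norm is properly nondominated, and every properly nondominated point is the unique minimizer of some oblique norm (their Theorems 5.4 and 5.5, combined in Corollary 5.6). Both proofs go through the cone characterization of Henig (1982). They also involve a study of the unit ball near the coordinate axes, a reduction from convex to polyhedral cones, and a proof that reflecting a truncated cone produces a unit ball.

The first part concerns all oblique norms, so it is not covered by the results on Tchebycheff norms. Several general theorems come close to it. Jahn (1984; 2004, Chapter 5) obtains proper efficiency in Borwein's tangent cone sense for minimizers of norms that increase strictly on the ordering cone. Weidner (2017) shows that the set of Geoffrion points of a closed set, if nonempty, consists of the minimizers of convex functionals that are strictly monotone on the whole space. Zamani and Soleimani-damaneh (2019) treat functions with uniformly positive subgradients, using Benson's form of proper efficiency and a nonsmooth mean value theorem. Each of these routes requires a comparison between different notions of proper efficiency. The last two also require replacing the norm by a function that remains monotone outside the orthant.

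In this paper, we work with Geoffrion's definition throughout. The main simplification is in the first part. Setting a positive component of a minimizer to zero lowers the norm by a positive amount, and the triangle inequality converts this amount into a trade-off bound. For the second part we claim no new construction: we take Kaliszewski's norm and verify directly that it is oblique and has the required unique minimizer. No outside result is used in either proof.

Section 2 fixes the problem and the notation. Section 3 restates obliqueness as a monotonicity property, and Section 4 gives a family of oblique norms. The theorem is proved in Section 5, and Section 6 concludes.

## 2 Problem Formulation

We use the following notation for $u,w\in\mathbb{R}^n$.

- Subscripts indicate components, and superscripts distinguish vectors.
- $u\leqq w$ means $u_i\le w_i$ for all $i$, while $u\le w$ means $u\leqq w$ and $u\ne w$. Between scalars, $\le$ has its usual meaning.
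- $\mathbb{R}^n_{\geqq}:=\{u\in\mathbb{R}^n: 0\leqq u\}$.
- $e^i$ is the $i$th unit vector, and $e:=(1,\dots,1)$.

Given a set $S$ and functions $f_1,\dots,f_n:S\to\mathbb{R}$, consider the multiple criteria program

$$\min\ f(x)=\big(f_1(x),\dots,f_n(x)\big)\quad\text{s.t. } x\in S, \tag{1}$$

whose set of criterion vectors is $Z:=f(S)$. As in Schandl et al. (2002), the criteria are bounded below and are translated so that the utopia point is the origin. All that we retain from this, and our only standing assumption, is

$$Z\subseteq\mathbb{R}^n_{\geqq}.$$

The set $Z$ need not be closed or convex, and it may meet the boundary of the orthant.

A point $\bar z\in Z$ is *nondominated* if no $z\in Z$ satisfies $z\le\bar z$. It is *properly nondominated* (Geoffrion, 1968) if, in addition, there is an $M>0$ with the following property: whenever $z\in Z$ and $z_i<\bar z_i$, some index $j$ satisfies $z_j>\bar z_j$ and

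$$\frac{\bar z_i-z_i}{z_j-\bar z_j}\le M.$$

We write $N$ and $N_p$ for the sets of nondominated and properly nondominated points.

For a fixed $\bar z\in N$ and any $z\in Z\setminus\{\bar z\}$, the largest loss

$$L(z):=\max_{j}\,(z_j-\bar z_j)$$

is positive. An index attaining it is the best choice of $j$ in the quotient above. Hence $\bar z\in N$ is properly nondominated with constant $M>0$ if and only if

$$\bar z_i-z_i\le M\,L(z)\qquad\text{for all } z\in Z\setminus\{\bar z\}\text{ and } i=1,\dots,n. \tag{2}$$

Note that the inequality in (2) is automatic when $z_i\ge\bar z_i$.

## 3 Oblique Norms

**Definition 3.1 (Schandl et al., 2002)** A norm $\gamma$ on $\mathbb{R}^n$ whose unit ball $B$ is a polytope is *oblique* if

(i) $\gamma$ is absolute, that is, $\gamma(z)$ depends only on $|z_1|,\dots,|z_n|$, and

(ii) $(w-\mathbb{R}^n_{\geqq})\cap\mathbb{R}^n_{\geqq}\cap\partial B=\{w\}$ for every $w\in\partial B\cap\mathbb{R}^n_{\geqq}$.

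Call a norm $\gamma$ *strictly monotone* if $0\leqq u\le w$ implies $\gamma(u)<\gamma(w)$. Schandl et al. remark that oblique norms are strictly monotone. In fact, homogeneity alone makes this property equivalent to (ii).

**Lemma 3.2** A norm satisfies Definition 3.1 (ii) if and only if it is strictly monotone.

*Proof.* Since $\partial B=\{z:\gamma(z)=1\}$, condition (ii) says that there is no pair $0\leqq u\le w$ with $\gamma(u)=\gamma(w)=1$. Strict monotonicity excludes such a pair. Conversely, suppose that $0\leqq u\le w$ and $\gamma(u)\ge\gamma(w)$. Then $w\neq0$, so $\gamma(w)>0$ and

$$0\leqq\frac{u}{\gamma(u)}\leqq\frac{u}{\gamma(w)}\le\frac{w}{\gamma(w)}.$$

Thus $u/\gamma(u)$ and $w/\gamma(w)$ form such a pair. $\square$

## 4 Construction of Oblique Norms

The only oblique norms we need to construct are maxima of weighted $l_1$ norms. They appear in matrix form in Section 4 of Schandl et al. (2002).

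**Lemma 4.1** If all components of $a^1,\dots,a^r\in\mathbb{R}^n$ are positive, then

$$\gamma(z):=\max_{k=1,\dots,r}\ \sum_{i=1}^n a^k_i\,|z_i|$$

is an oblique norm.

*Proof.* Each sum is an absolute, strictly monotone norm, and hence so is their maximum. The unit ball is described by the finitely many inequalities $\sum_i\pm a_i^kz_i\le1$. Now apply Lemma 3.2. $\square$

## 5 Generating Properly Nondominated Points

We begin with the minimizers of a given norm.

**Theorem 5.1** Let $Z\subseteq\mathbb{R}^n_{\geqq}$, and let $\gamma$ be an oblique norm or, more generally, any strictly monotone norm. If $\bar z\in Z$ minimizes $\gamma$ over $Z$, then $\bar z\in N_p$.

*Proof.* By Lemma 3.2, $\gamma$ is strictly monotone in either case, so $\bar z\in N$. For each $i$ with $\bar z_i>0$, let $p^i:=\bar z-\bar z_ie^i$ be $\bar z$ with its $i$th component set to zero. Since $0\leqq p^i\le\bar z$,

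$$s_i:=\frac{\gamma(\bar z)-\gamma(p^i)}{\bar z_i}>0.$$

Let $z\in Z$ with $z_i<\bar z_i$. As $z_i\ge 0$, we have $\bar z_i>0$ and $t:=(\bar z_i-z_i)/\bar z_i\in(0,1]$. The vector $(1-t)\bar z+tp^i$ is $\bar z$ with its $i$th component replaced by $z_i$, so

$$0\leqq z\leqq(1-t)\bar z+tp^i+L(z)\,e.$$

Minimality, monotonicity and the triangle inequality give

$$
\begin{aligned}
\gamma(\bar z)\le\gamma(z)&\le(1-t)\gamma(\bar z)+t\gamma(p^i)+L(z)\gamma(e)\\
&=\gamma(\bar z)-s_i(\bar z_i-z_i)+L(z)\gamma(e).
\end{aligned}
$$

Therefore $\bar z_i-z_i\le\big(\gamma(e)/s_i\big)L(z)$. The finitely many numbers $\gamma(e)/s_i$ do not depend on $z$, and (2) holds for any $M>0$ that bounds them all. $\square$

For $\bar z\ne0$, the proof yields the trade-off bound

$$M=\max_{i:\ \bar z_i>0}\ \frac{\bar z_i\,\gamma(e)}{\gamma(\bar z)-\gamma(\bar z-\bar z_ie^i)}. \tag{3}$$

For the converse we use the modified Tchebycheff norm $\max_k\lambda_k\big(|z_k|+\rho\sum_i|z_i|\big)$ of Kaliszewski (1987) with $\rho=1/(nM)$; see also Choo and Atkins (1983). The idea of adding up trade-off inequalities goes back to Geoffrion (1968), and a version of the estimate below for cones is in Weidner (2017, Lemma 6).

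**Theorem 5.2** Let $Z\subseteq\mathbb{R}^n_{\geqq}$ and $\bar z\in N_p$. Then $\bar z$ is the unique minimizer over $Z$ of some oblique norm.

*Proof.* If $\bar z=0$, take the $l_1$ norm, which is oblique by Lemma 4.1. Otherwise, choose $M$ as in (2) and put

$$\gamma_k(z):=\sum_{i=1}^n|z_i|+nM|z_k|,\qquad \gamma(z):=\max_{k=1,\dots,n}\frac{\gamma_k(z)}{\gamma_k(\bar z)}.$$

Then $\gamma$ is oblique by Lemma 4.1, and $\gamma(\bar z)=1$. Given $z\in Z\setminus\{\bar z\}$, choose $j$ with $z_j-\bar z_j=L(z)$. Since $z$ and $\bar z$ are nonnegative,

$$\gamma_j(z)-\gamma_j(\bar z)=\sum_{i=1}^n\big(z_i-\bar z_i+M\,L(z)\big).$$

Every term is nonnegative by (2), and the $j$th term is positive. Hence $\gamma(z)>1$. $\square$

Together, the two theorems give the characterization.

**Corollary 5.3** Let $Z\subseteq\mathbb{R}^n_{\geqq}$ and $\bar z\in Z$. Then (i), (ii) and (iii) are equivalent:

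(i) $\bar z\in N_p$.

(ii) $\bar z$ is the unique minimizer over $Z$ of some oblique norm.

(iii) $\bar z$ is a minimizer over $Z$ of some oblique norm.

*Proof.* Theorem 5.2 gives (i) $\Rightarrow$ (ii), the implication (ii) $\Rightarrow$ (iii) is trivial, and Theorem 5.1 gives (iii) $\Rightarrow$ (i). $\square$

**Remark 5.4** The proof of Theorem 5.4 in Schandl et al. (2002) also compares $\bar z$ with $n$ auxiliary points. There they are points $c_ie^i$ on the coordinate axes, with $c_i>\bar z_i$ and $\gamma(c_ie^i)\le\gamma(\bar z)$. The cone generated by the vectors $\bar z-c_ie^i$ is then asserted to contain $\mathbb{R}^n_{\geqq}\setminus\{0\}$ in its interior.

This step can fail for $n=3$. Take the oblique norm $\gamma(z)=\|z\|_1+3\|z\|_\infty$ and $\bar z=e$, so that $c_i\le3/2$. The linear form $u\mapsto-u_1+2u_2+2u_3$ is nonnegative at all three generators and negative at $e^1$, so $e^1$ lies outside the cone. Our points $p^i$ are the projections of $\bar z$ onto the coordinate hyperplanes, and they work in every dimension.

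## 6 Conclusions

For criterion vectors in the nonnegative orthant, the oblique norm characterization follows from two estimates on the largest loss $L(z)$. The first uses only that the norm is strictly monotone. In particular, one does not have to describe an arbitrary oblique norm by its facets or prove that their normals have no zero component. Polyhedrality and absoluteness enter only in the converse, where they can be read off a formula.

Both directions are explicit. A trade-off bound for $\bar z$ determines an oblique norm that singles out $\bar z$. In turn, formula (3) gives a trade-off bound for a nonzero minimizer of any strictly monotone norm from at most $n+2$ evaluations of that norm.
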